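\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
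\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\tTh}{\widetilde{\Theta}}
\newcommand{\WV}{W_{\mathrm{VDJ}}}
\newcommand{\WD}{W_{\mathrm{D}}}

\title{The Trace Complexity of Germline Reconstruction under V(D)J Recombination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An antibody sequence is formed by choosing a V, a D and a J gene, trimming them, joining them with random insertions, and mutating the result. We determine, up to polylogarithmic factors, how many such sequences are needed to recover all three gene sets in the worst case. This is the most general of the immunogenomic trace models of Bhardwaj et al.\ (2021). Let the genes have length $n$ over an alphabet of size $q\ge3$, let each set contain at most a constant number $M\ge 4q$ of genes, and let the insertions have length at most $t\le n^{O(1)}$. We show that the trace complexity is $n^2(t+1)\max_{0\le s\le 1/2}n^{4s}e^{-2t\Lambda(s)}$, where $\Lambda(s)/s$ is the R\'enyi divergence of order $1+s$ between an inserted and a mutated symbol. It equals $n^4$ for bounded $t$, falls to $n^2$ at the sharp threshold $t=2\ln n/\Lambda'(0)$, and then grows as $n^2t$. Random insertions can therefore reduce the required number of traces to its square root. For bounded $t$, and for all $t$ from the threshold on, the optimum is attained in polynomial time.
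\end{abstract}

\section{Introduction}

The genes from which a person's antibodies are built are difficult to sequence directly, and are usually inferred from the antibodies themselves. Each antibody sequence contains a prefix of a variable (V) gene, a substring of a diversity (D) gene and a suffix of a joining (J) gene. Random symbols are inserted at the two junctions, and the whole sequence is subject to mutation. Personalized immunogenomics seeks to recover an individual's three gene sets, the \emph{germline}, from a sample of these sequences, which are called \emph{traces}.

Two features make this hard. First, a trace does not show which genes produced it or where one gene ends and the next begins. Second, the genes cannot be assumed to be well separated, since two alleles may differ in a single symbol and a gene may be internally repetitive. In this work we allow arbitrary genes and ask how many traces are necessary and sufficient to recover the germline exactly.

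\subsection{Relevant Literature}

Bhardwaj, Pevzner, Rashtchian and Safonova \cite{bhardwaj} formulated a sequence of increasingly realistic trace models. It begins with one gene trimmed at one end, and ends with V(D)J recombination from three unknown gene sets. Practical tools such as IgScout \cite{igscout} and MINING-D \cite{miningd} find D genes heuristically, while IGoR \cite{igor} fits recombination statistics for given reference genes.

Our starting point is the work of Mandalapu, Charan, Rameshwar and Weinberger \cite{source} on the trace complexity of three of the simpler models in \cite{bhardwaj}. Each has a single D gene, no V or J segments, and no mutations. They prove, among other results, that $\Theta(n)$ traces are necessary and sufficient in the TrimSuffixAndExtend model, and they raise the problem of incorporating mutations. We know of no earlier trace complexity bounds for the full model.

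Recovering a set of strings from \emph{aligned} noisy copies is the population recovery problem \cite{wy,dst}. Applied to the traces of maximum length, which are aligned, it solves our problem with about $n^4(t+1)^2$ traces. Misalignment has been studied for the deletion channel, both for one string \cite{bvw} and for populations \cite{ban}, and for cyclic shifts \cite{aps,rbo}. These results do not cover a concatenation of independently trimmed strings.

We borrow three ideas. Extending candidate strings one coordinate at a time, and telling them apart on a few coordinates, is standard in population recovery \cite{wy}. That a divergence governs whether a marker of logarithmic length can be located is known from frame synchronization \cite{ctw}. Finally, a pattern with many approximate occurrences in a text is nearly periodic \cite{bkw,ckw}; we prove the variant that we need.

\subsection{Our Contributions}

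Let $u$ be the law of an inserted symbol and $p_0$ the law of the symbol $0$ after mutation. Put $\Lambda(s)=\ln\sum_y u(y)^{1+s}p_0(y)^{-s}$ and $\kappa=\Lambda'(0)=D(u\|p_0)$, and define
\begin{equation}\label{eq:psi}
\Psi(n,t):=n^2(t+1)\max_{0\le s\le 1/2}n^{4s}e^{-2t\Lambda(s)}.
\end{equation}
A tilde over $O$, $\Omega$ or $\Theta$ hides powers of $\ln n$. Suppose that each gene set has at most $M$ genes, for a constant $M\ge4q$.

\begin{itemize}
\item For every alphabet of size $q\ge3$, including the DNA alphabet, the worst-case trace complexity of V(D)J recombination with mutations is $\tTh(\Psi(n,t))$ for all $0\le t\le n^{O(1)}$ (Corollary~\ref{cor:main}).

\item The complexity has a phase transition at $t^*=(2/\kappa)\ln n$. For bounded $t$ it is $\tTh(n^4)$, so no decoder does substantially better than one that waits for completely untrimmed traces. The exponent of $n$ decreases continuously to $2$ as $t/\ln n$ increases to $2/\kappa$. For $t\ge t^*$ the complexity is $\tTh(n^2t)$.

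\item For every $q\ge2$, a polynomial-time decoder succeeds with $\tO(n^2(t+1)+n^4e^{-\kappa t})$ traces. This is optimal for bounded $t$ and for all $t\ge t^*$. In between, our optimal decoder uses an exhaustive search.

\item For the most realistic D-gene model of \cite{bhardwaj}, which is Extend$_t$(Mutate$_\epsilon$(Trim)) with multiple genes, the trace complexity is $\tTh(n^2(t+1))$ and is attained in polynomial time (Corollary~\ref{cor:D}).
\end{itemize}

Sec.~\ref{sec:prelim} defines the channels and reduces the problem to recovering the D genes. Secs.~\ref{sec:long} and~\ref{sec:short} give matching bounds for long and short insertions. The lower bounds and the lemmas are proved in the appendices.

\section{Channel Models and Preliminaries}\label{sec:prelim}

We identify the alphabet $\cX=\{0,\ldots,q-1\}$ with $\mathbb Z_q$ and let $u$ be the uniform law on it. Fix $0<\epsilon<1-1/q$. \emph{Mutation} independently replaces each symbol $x$ by a sample from $p_x$, where $p_x(x)=1-\epsilon$ and $p_x(y)=\epsilon/(q-1)$ for $y\ne x$. Put $\rho=p_0(0)-p_0(1)\in(0,1)$. The function $\Lambda$ is convex, with $\Lambda(0)=0$ and $\Lambda(s)\ge\kappa s$.

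A \emph{gene set} is a nonempty subset of $\cX^n$ with at most $M$ elements. A \emph{germline} is a triple $(\cV,\cD,\cJ)$ of gene sets. The following channels are from \cite[Sec.~III]{bhardwaj}, with all genes given a common length.

\begin{enumerate}
\item \emph{V(D)J recombination (Channel $\WV$)}: Choose, independently and uniformly, genes $\bv\in\cV$, $\bd\in\cD$, $\bj\in\cJ$, integers $A,B\in[0:n]$ and $E_1,E_2\in[0:t]$, and a pair $(R_1,R_2)$ of nonnegative integers with $R_1+R_2\le n$. Let $\mathbf u_1,\mathbf u_2$ be independent uniform words of lengths $E_1,E_2$. The trace $\by$ is obtained by mutating
\[
\bv_{1:A}\;\mathbf u_1\;\bd_{R_1+1:n-R_2}\;\mathbf u_2\;\bj_{n-B+1:n}.
\]
\item \emph{Extend$_t$(Mutate$_\epsilon$(Trim)) (Channel $\WD$)}: The same, without the V and J segments.
\end{enumerate}

\begin{definition}
The worst-case trace complexity $T_\delta(n,t)$ is the least $N$ for which some algorithm, given $N$ independent traces, returns the germline with probability at least $1-\delta$, whatever the germline is. For $\WD$, the algorithm must return $\cD$.
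\end{definition}

Throughout, $q$, $\epsilon$, $M$, $\delta\in(0,1/2)$ and $c>0$ are fixed, $t\le n^c$, and $n\to\infty$. The decoder knows these parameters, but not the sizes of the gene sets. Implied constants and powers of $\ln n$ depend only on the fixed parameters. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Distances between words are Hamming distances, and ties are broken by a fixed rule. We set
\[
K=\lceil\ln^2n\rceil,\quad c_n=\tbinom{n+2}{2}^{-1},\quad w_0=\frac{c_n}{(n+1)^2(t+1)^2}.
\]

A \emph{configuration} consists of the three chosen genes and the six lengths. Each choice of the six lengths has probability $w_0$. Given the configuration, the symbols of $\by$ are independent, and each position is a V-, D- or J-position or is \emph{inserted}. Inserted symbols have law $u$. For any integer $a$, if $a+t+i$ is a D-position, then it holds a mutated copy of $d_{i+\Delta}$, where
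\begin{equation}\label{eq:shift}
\Delta=(a-A)+(t-E_1)+R_1 .
\end{equation}

Our decoders estimate Fourier coefficients. A \emph{frequency} is a nonzero $\xi\in\mathbb Z_q^n$ with $|\xi|\le2M$ nonzero coordinates. It \emph{ends at} its last nonzero coordinate, and $\xi[i]$ denotes its shift by $i$ places to the right. There are $n^{O(1)}$ frequencies. Let $\chi_\xi(\bx)=\zeta^{\sum_i\xi_ix_i}$, where $\zeta$ is a primitive $q$th root of unity. For a gene set $\cS$, put
\[
\widehat{\cS}(\xi)=\frac{\rho^{|\xi|}}{|\cS|}\sum_{\bx\in\cS}\chi_\xi(\bx).
\]
This is the mean of $\chi_\xi$ on a mutated uniform element of $\cS$.

\begin{lemma}\label{lem:coef}
There is a constant $\eta>0$ such that the following can be done in polynomial time for every gene set $\cS$.
\begin{enumerate}
\item[(a)] Given the law of the first $m-1$ symbols of a uniform element of $\cS$, and $\widehat\cS(\xi)$ to within $\eta$ for all $\xi$ ending at $m$, find the law of the first $m$ symbols exactly.
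\item[(b)] Given $\widehat\cS(\xi)$ to within $\eta$ for all $\xi$ ending after $n-M$, find $\cS$.
\end{enumerate}
\end{lemma}

The V and J segments are aligned with the ends of the trace. Their outer parts can therefore be learned first.

\begin{lemma}\label{lem:VJ}
There is a constant $C_0$ such that, with $n'=n-C_0$, each of the following can be done w.o.p.\ in polynomial time from $\tO(n^2)$ traces of $\WV$.
\begin{enumerate}
\item[(a)] Find the laws of the first $n'$ symbols of $\bv$ and of the last $n'$ symbols of $\bj$.
\item[(b)] Given $\cD$, find $\cV$ and $\cJ$.
\end{enumerate}
\end{lemma}

The proofs are in Appendices~\ref{app:coef} and~\ref{app:VJ}. Since $\Psi\ge n^2$, it remains to recover $\cD$ given the output of Lemma~\ref{lem:VJ}(a), which we assume from now on. Each stage of a decoder uses fresh traces.

The end of the V segment cannot be located exactly in an individual trace. We use a signed weight that cancels on average whenever that segment extends too far. For $a<n'$, let $\hat\bv=\hat\bv(a)$ be a V gene whose first $a$ symbols are nearest to $\by_{1:a}$. Only its first $n'$ symbols are ever used. Define
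\[
\sigma_a=\frac{1-\epsilon-\one\{y_{a+1}=\hat v_{a+1}\}}{1-\epsilon-1/q}.
\]
For $g\ge1$, call $a\le n'-g$ \emph{$g$-safe} if any two V genes either agree on $[a+1:a+g]$ or differ in at least $K$ of their first $a$ positions.

\begin{lemma}\label{lem:sign}
All but at most $M^2Kg$ of the integers $a\in[0:n'-g]$ are $g$-safe. Fix a $g$-safe $a$ and a configuration, and let $F(\by)$ be a bounded function that does not depend on $y_{a+1}$.
\begin{enumerate}
\item[(a)] If $A\ge a$, then $\hat\bv$ and $\bv$ agree on $[a+1:a+g]$ w.o.p.
\item[(b)] If $A>a$, then $\E[\sigma_aF]$ is negligible.
\item[(c)] If position $a+1$ is inserted, then $\E[\sigma_aF]=\E[F]$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:sign}. Reading the trace backwards and using $\cJ$ gives a weight $\sigma'_b$ with the same properties relative to $B$.

\section{Long Insertions ($t>\ln^3n$)}\label{sec:long}

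We begin with a lower bound that holds for every $t$, and then match it with the One-Junction Correlation (OJC) decoder.

\begin{theorem}\label{thm:lb-long}
Let $M\ge4q$. For both $\WV$ and $\WD$, and for every $t\ge0$, we have $T_\delta(n,t)=\Omega(n^2(t+1))$.
\end{theorem}

The proof, in Appendix~\ref{app:lb-long}, constructs two D-gene sets whose trace laws differ only through untrimmed genes next to an insertion of extreme length.

\begin{remark}
The factor $n^2$ arises because the decoder must learn how the two ends of a gene are paired. It is unrelated to the $\Omega(n^2)$ bound stated in \cite[Thm.~4]{source} for a single gene under TrimAndExtend. We do not use that bound, and its proof appears to be incorrect. The proof estimates the divergence between the trace laws of $0^n$ and $0^{n-1}1$ as $O(n^{-2})$. However, the event that the last $\lceil\log_qn\rceil$ symbols are zero has probability $O(\ln n/n)$ under both laws, and its two probabilities differ by $\Omega(1/n)$. The divergence is thus $\Omega(1/(n\ln n))$.
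\end{remark}

Say that two words of length $K$ \emph{resemble} each other if they agree in at least $(1/q+\rho^2/4)K$ positions. The \emph{dictionary} consists of all length-$K$ substrings of $n^2$ training traces. Let $\cA$ be the set of $1$-safe integers in $[n/4,n/2]$. For a frequency $\xi$ ending at $m>n-M$ and for $a\in\cA$, put $\nu=a+t+m$. We \emph{accept} $a$ if $\nu+M+K\le|\by|$ and the following tests are passed.
\begin{itemize}
\item[] (T1) $\by_{a+2:a+K+1}$ resembles no V gene at these positions.
\item[] (T2) $\by_{\nu-K:\nu-1}$ resembles a word of the dictionary.
\item[] (T3) $\by_{\nu+M+1:\nu+M+K}$ resembles no J gene at these positions. Here the gene is aligned with the right end of $\by$, and missing or unknown gene symbols are read as $0$.
\end{itemize}
Define
\[
S_\xi=\sum_{a\text{ accepted}}\sigma_a\,\chi_\xi(\by_{a+t+1:a+t+m})
\]
and $\mu=c_n|\cA|/((n+1)(t+1))=\Theta(1/(n^2t))$.

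\begin{lemma}\label{lem:ojc}
Let $t>\ln^3n$. With overwhelming probability, the dictionary is such that, for every frequency $\xi$ ending at $m>n-M$,
\begin{equation}\label{eq:ojc}
\frac{\E S_\xi}{\mu}=\sum_{i=0}^{n-m}\binom{i+2}{2}(n-m-i+1)\widehat\cD(\xi[i])+o(1).
\end{equation}
Moreover, $|S_\xi|=O(K)$ w.o.p., and $P(S_\xi\ne0)=\tO(\mu)$.
\end{lemma}

The proof is in Appendix~\ref{app:ojc}.

\begin{algorithm}[t]
\caption{One-Junction Correlation (OJC)}
\begin{algorithmic}[1]
\Require Traces, and the output of Lemma~\ref{lem:VJ}(a)
\Ensure Estimate of $\cD$
\State Build the dictionary
\For{$m=n,n-1,\ldots,n-M+1$ and $\xi$ ending at $m$}
\State Estimate $\E S_\xi$ by an average over the traces
\State Solve \eqref{eq:ojc} for $\widehat\cD(\xi)$, ignoring the error term
\EndFor
\State \Return the set given by Lemma~\ref{lem:coef}(b)
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ub-long}
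For $q\ge2$ and $t>\ln^3n$, the germline can be recovered w.o.p.\ from $\tO(n^2t)$ traces of $\WV$ in polynomial time.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ojc} and Bernstein's inequality (Fact~2 in Appendix~\ref{app:facts}), $\tO(1/\mu)$ traces determine every left side of \eqref{eq:ojc} to within $o(1)$. For each $\xi$, the equations for $\xi,\xi[1],\ldots,\xi[n-m]$ form a triangular system of size at most $M$. Its entries are bounded and its diagonal entries are at least $1$. Hence OJC finds the coefficients to within $o(1)$. Lemmas~\ref{lem:coef}(b) and~\ref{lem:VJ}(b) finish the proof.
\end{proof}

\begin{corollary}\label{cor:D}
For $\WD$ with $q\ge2$, $M\ge4q$ and $0\le t\le n^c$, we have $T_\delta(n,t)=\tTh(n^2(t+1))$, and this is attained in polynomial time.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lb-long} gives the lower bound. If $t>\ln^3n$, attach simulated V and J segments to each trace and apply Theorem~\ref{thm:ub-long}. Otherwise, keep the traces of length $n+2t$. These have probability $\tOm(n^{-2})$ and contain a whole mutated D gene at a known position, so Lemma~\ref{lem:coef}(b) applies.
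\end{proof}

\section{Short Insertions ($t\le\ln^3n$)}\label{sec:short}

A short insertion can be mistaken for mutated gene symbols. Its likelihood ratio against that explanation is typically about $e^{\kappa t}$. For repetitive genes there can be about $n^2$ competing explanations, one for each way of trimming the D gene. The following bound makes this comparison precise.

\begin{theorem}\label{thm:lb-short}
For $\WV$ with $q\ge2$, $M\ge2$ and $t\le\ln^3n$, we have $T_\delta(n,t)=\tOm(\Psi(n,t))$.
\end{theorem}

The proof is in Appendix~\ref{app:lb-short}. We now turn to achievability.

\begin{theorem}\label{thm:ub-short}
Let $t\le\ln^3n$. The germline can be recovered w.o.p.\ from
\begin{enumerate}
\item[(a)] $\tO(n^2+n^4e^{-\kappa t})$ traces of $\WV$ in polynomial time, if $q\ge2$;
\item[(b)] $\tO(\Psi(n,t))$ traces of $\WV$, if $q\ge3$.
\end{enumerate}
\end{theorem}

If $t<(13/\kappa)\ln\ln n$, both bounds are $\tTh(n^4)$. It then suffices to apply Lemma~\ref{lem:coef}(b) to the traces of length $3n+2t$, which have probability $w_0$ and contain three whole genes at known positions. We therefore assume $t\ge(13/\kappa)\ln\ln n$.

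The Two-Junction Correlation (TJC) decoder looks for two insertions of length $t$ with exactly $n$ symbols between them. A parameter $s\in[0,1/2]$ sets how unlike the neighboring genes these insertions must look. We use $s>0$ only if $q\ge3$ and $t<t^*$.

Let $\ell=t-1$ and $Q_s(y)=u(y)^{1+s}p_0(y)^{-s}e^{-\Lambda(s)}$. Let $h$ be a mode of $\mathrm{Binomial}(\ell,Q_s(0))$, and let $\cT$ be the set of words of length $\ell$ with exactly $h$ zeros. Put $\pi=u^{\otimes\ell}(\cT)$, and let $\theta$ be the constant value of $u^{\otimes\ell}/p_0^{\otimes\ell}$ on $\cT$. Thus $p_0^{\otimes\ell}(\cT)=\pi/\theta$. We have $|h-\ell Q_s(0)|\le1$ and $\pi\theta^se^{-\ell\Lambda(s)}=Q_s^{\otimes\ell}(\cT)\ge1/t$, so
\begin{equation}\label{eq:type}
\ln\theta=t\Lambda'(s)+O(1),\qquad \pi\ge\theta^{-s}e^{\ell\Lambda(s)}/t .
\end{equation}
Also $\pi\ge n^{-O(1)}$, because $\pi\ge1/t$ if $s=0$ and $\pi\ge q^{-t}$ otherwise. Set
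\[
k=\lfloor\min\{\sqrt\theta,\,n/10\}\rfloor .
\]
Since $\Lambda'(s)\ge\kappa$, our assumption on $t$ gives $k\ge K^3$. Call a trace, or its configuration, \emph{long} if $|\by|\ge3n+2t-2k$. This means that the six nonnegative numbers $n-A$, $n-B$, $t-E_1$, $t-E_2$, $R_1$, $R_2$ sum to at most $2k$, which has probability $\Theta(k^4/n^4)$. Other traces are ignored.

Now let $\cA$ be the set of $t$-safe $a\ge n-k$. By Lemma~\ref{lem:sign}, $|\cA|=(1-o(1))k$. The \emph{gap} of $a$ is $\by_{a+2:a+t}$. We call $a\in\cA$ a \emph{hit} if $\by_{a+2:a+t}-\hat\bv_{a+2:a+t}\in\cT$. A hit $a$ is \emph{marked} if there is no hit $a'\le a-t$ and, when $s>0$, tests (S1) and (S2) below are passed. At most $t$ elements of $\cA$ are marked. Define $\cB$ and its marks in the same way, reading backwards. A \emph{marked pair} consists of marked $a\in\cA$ and $b\in\cB$ with $a+b+n+2t=|\by|$. Redefine
\[
S_\xi=\sum_{\text{marked pairs }(a,b)}\sigma_a\sigma'_b\,\chi_\xi(\by_{a+t+1:a+t+n})
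\]
and $\mu=w_0|\cA||\cB|\pi^2=\tTh(k^2\pi^2/n^4)$.

For $s>0$, only rare insertions are hits, and the D genes may contain substrings that imitate them. The two extra tests reject these imitations. They depend on guesses for the prefixes of the D genes: a nonempty set $\cH\subset\cX^{6k}$ and a possibly empty set $\cH_0\subset\cX^t$, each of size at most $M$.

\emph{Test (S1).} Consider the length-$a$ prefixes of the words $\bv'_{1:A'}\,\bw\,\bx_{R'+1:6k}$, where $\bv'\in\cV$, $n-2k\le A'\le n$, $|\bw|\le t$, $\bx\in\cH$ and $0\le R'\le2k$. The prefix nearest to $\by_{1:a}$ must be within distance $2K$ of $\hat\bv_{1:a}$. Note that there are $n^{O(1)}$ such prefixes, since $t<t^*$.

\emph{Test (S2).} Among the words $\bx_{i+1:i+4k}$ with $\bx\in\cH$ and $0\le i\le2k$, let $\bz$ be nearest to $\by_{a+t+1:a+t+4k}$. Reading symbols with nonpositive index as $0$, form the list $\cL$ of the following words:
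\begin{itemize}
\item $\bv'_{a+2:a+t}$, for $\bv'\in\cV$;
\item $\bx_{i-\ell+1:i}$, for $\bx\in\cH$ and $0\le i\le2k$ such that $\bx_{i+1:i+4k}$ is within distance $K$ of $\bz$;
\item $\bx_{i-\ell+1:i}$, for $\bx\in\cH_0$ and $0\le i\le t$.
\end{itemize}
For every $\bw\in\cL$ and every interval $I\subseteq[1:\ell]$, we require $\prod_{i\in I}q\,p_{w_i}(y_{a+1+i})\le\Gamma$. The threshold $\Gamma$ is given by Lemma~\ref{lem:screen}.

\begin{algorithm}[t]
\caption{Two-Junction Correlation (TJC)}\label{alg:tjc}
\begin{algorithmic}[1]
\Require Traces, $s$, and the output of Lemma~\ref{lem:VJ}(a)
\Ensure Estimate of $\cD$
\If{$s>0$}
\State With $\cH_0=\emptyset$, choose $\cH$ to minimize the number of long traces in a first batch with a mark in $\cA$; do the same for $\cB$
\State Choose the sets $\cH_0$ for both sides jointly, to minimize the number of traces in a second batch with a marked pair
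\EndIf
\State Estimate each $\widehat\cD(\xi)$ by averaging $S_\xi/\mu$ over fresh traces
\State \Return the set given by Lemma~\ref{lem:coef}(b)
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:tjc} selects the guesses that produce the fewest marks. These guesses need not be correct. The analysis has three steps.

\emph{Step 1}: No guess causes true insertions to be rejected often.

\begin{lemma}\label{lem:screen}
Let $q\ge3$. There is a threshold $1\le\Gamma=\tO(1)$ with the following property. For all $s\in(0,1/2]$, all guesses and all values of the symbols outside the gap, a uniform gap conditioned on being a hit passes (S2) with probability at least $1-1/K$.
\end{lemma}

\emph{Step 2}: The two signed weights cancel all configurations except those with an untrimmed D gene in the intended position.

\begin{lemma}\label{lem:mean}
Uniformly over all guesses and frequencies, $\E S_\xi=\mu(\widehat\cD(\xi)+o(1))$.
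\end{lemma}

\emph{Step 3}: Correct guesses make marked pairs rare, and hence so do the selected ones.

\begin{lemma}\label{lem:rare}
If $s=0$, a trace has a marked pair with probability $\tO(\mu)$. If $s>0$, the same bound holds w.o.p.\ for the guesses selected from batches of size $\tO(1/\mu)$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:screen}--\ref{app:rare}.

\begin{proof}[Proof of Theorem~\ref{thm:ub-short}]
We always have $|S_\xi|=O(t)$. By Lemmas~\ref{lem:mean} and~\ref{lem:rare} and Fact~2, TJC finds all coefficients to within $o(1)$ from $N=\tO(1/\mu)$ traces. Lemmas~\ref{lem:coef}(b) and~\ref{lem:VJ}(b) then give the germline. By \eqref{eq:type},
\[
N=\tO\big(\max\{n^2,n^4/\theta\}\,\theta^{2s}e^{-2t\Lambda(s)}\big).
\]
Taking $s=0$ proves (a), since no search is then needed. For (b), let $s$ maximize the concave function $4s\ln n-2t\Lambda(s)$ on $[0,1/2]$. If $s=0$, then $t\ge t^*$ and (a) applies. Otherwise $t<t^*$. If $0<s<1/2$, then $t\Lambda'(s)=2\ln n$, so $\theta=\Theta(n^2)$. If $s=1/2$, then $t\Lambda'(s)\le2\ln n$, so $\theta=O(n^2)$. In both cases $N=\tO(n^{2+4s}e^{-2t\Lambda(s)})=\tO(\Psi)$.
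\end{proof}

For $t\ge t^*$ we have $\Psi=n^2(t+1)$. Theorems~\ref{thm:lb-long}--\ref{thm:ub-short} therefore combine to give our main result.

\begin{corollary}\label{cor:main}
For $\WV$ with $q\ge3$, $M\ge4q$ and $0\le t\le n^c$,
\[
T_\delta(n,t)=\tTh\Big(n^2(t+1)\max_{0\le s\le1/2}n^{4s}e^{-2t\Lambda(s)}\Big).
\]
For $t\le\ln^3n$, this holds for every $M\ge2$.
\end{corollary}

\begin{remark}
If $t\sim\tau\ln n$, the exponent of $n$ is $2+\max_{0\le s\le1/2}(4s-2\tau\Lambda(s))$. It exceeds $2$ exactly when $\tau<2/\kappa$. By Theorems~\ref{thm:lb-short} and~\ref{thm:ub-short}(a), the threshold is $2/\kappa$ for $q=2$ as well. The benefit of insertions is consistent with data processing: a receiver cannot add them itself, because it does not know where the junctions are.
\end{remark}

Several questions remain. Below the threshold, we do not know whether the optimal exponent can be attained in polynomial time, or what it is for $q=2$. Our lower bounds need more than one D gene, and our constants grow exponentially with $M$. It would also be useful to treat unequal gene lengths and nonuniform trimming.

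\appendices

\section{Standard Estimates}\label{app:facts}

\emph{Fact 1.} Let $\by$ be a mutated copy of a member $\bx$ of a fixed collection of $n^{O(1)}$ words of equal length. Then w.o.p.\ the member nearest to $\by$ is at distance less than $K$ from $\bx$.

Indeed, wherever $x'_i\ne x_i$, the variable $\one\{y_i=x_i\}-\one\{y_i=x'_i\}$ has mean $\rho$. By Hoeffding's inequality, a word $\bx'$ at distance at least $K$ from $\bx$ is at least as near to $\by$ as $\bx$ with probability at most $e^{-\rho^2K/2}$.

\emph{Fact 2.} Let $n^{-O(1)}\le\mu\le1$. Suppose that $|S|\le n^{O(1)}$ always, $|S|=\tO(1)$ w.o.p., and $P(S\ne0)=\tO(\mu)$. Then the average of $\tO(1/\mu)$ independent copies of $S$ is within $\mu/K$ of $\E S$ w.o.p.

To see this, truncate $S$ at its polylogarithmic bound, which changes the mean negligibly. The truncated variable has variance $\tO(\mu)$, and Bernstein's inequality applies to its real and imaginary parts.

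\emph{Fact 3.} Suppose that some event in a finite family $\mathcal F$ has probability at most $\beta$. Then w.o.p.\ the event that occurs least often in $N\ge6(\ln|\mathcal F|+K)/\beta$ samples has probability at most $4\beta$.

By Chernoff bounds, the first event occurs more than $2\beta N$ times with probability at most $e^{-\beta N/3}$. An event of probability above $4\beta$ occurs at most $2\beta N$ times with probability at most $e^{-\beta N/2}$. A union bound gives the claim.

\section{Proof of Lemma~\ref{lem:coef}}\label{app:coef}

(a) There are at most $M$ distinct prefixes of length $m-1$, and a set $I$ of at most $M-1$ coordinates separates them. The marginal law on $I\cup\{m\}$ therefore determines the law of the first $m$ symbols. The Fourier coefficients of this marginal are either known exactly or are of the form $\rho^{-|\xi|}\widehat\cS(\xi)$ with $\xi$ ending at $m$. Fourier inversion gives its values to within $O(\eta)$. These values are fractions with denominator at most $M$, so rounding recovers them when $\eta$ is small.

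(b) Let $I$ be any set of at most $M$ coordinates in $[1:n-M]$. Let $P(\bx,\bz)$ be the probability that a uniform gene reads $\bx$ on $I$ and $\bz$ on its last $M$ coordinates. The given coefficients determine
\[
P(\bx,\bz)-q^{-M}\sum_{\bz'}P(\bx,\bz')
\]
to within $O(\eta)$. Since $q^M>M$, we have $\min_\bz P(\bx,\bz)=0$. Subtracting the minimum over $\bz$ and rounding thus recovers $P$. We now know every marginal on at most $M$ coordinates, and can extend prefixes as in (a). \qed

\section{Proof of Lemma~\ref{lem:VJ}}\label{app:VJ}

We treat $\cV$; the argument for $\cJ$ is symmetric. Pad each trace on the right with uniform symbols. From $\tO(n^2)$ traces, estimate every $\E\chi_\xi(\by_{1:n})$ to within $\eta/(2(n+1))$.

(a) Let $\mathbf Z$ be the part of the padded trace after the V segment. It is independent of that segment. For $\xi$ with support $i_1<\cdots<i_r=m$, put
\[
f(\xi)=\frac1{n+1}\sum_{a=0}^{i_1-1}\E\chi_{\xi[-a]}(\mathbf Z_{1:n}).
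\]
Then $|f(\xi)-f(\xi[-1])|\le1/(n+1)$, where $f(\xi[-1]):=0$ if $i_1=1$. Let $\xi^{\le l}$ retain the first $l$ nonzero coordinates of $\xi$, and let $\xi^{>l}$ retain the others. Splitting according to whether $A<i_1$, $i_l\le A<i_{l+1}$ or $A\ge m$ gives
\begin{align}
\E\chi_\xi(\by_{1:n})={}&f(\xi)+\sum_{l=1}^{r-1}\widehat\cV(\xi^{\le l})f(\xi^{>l}[-i_l])\notag\\
&+\frac{n+1-m}{n+1}\,\widehat\cV(\xi).\label{eq:V}
\end{align}

Suppose that the law of $\bv_{1:m-1}$ is known exactly. Applying \eqref{eq:V} to the frequencies that end before $m$, by induction on their weight, determines $f$ on all of them. The error is $O(1/n)$, since the weight is at most $2M$. Now let $\xi$ end at $m$. The frequencies $\xi[-1]$ and $\xi^{>l}[-i_l]$ end before $m$. Hence \eqref{eq:V} determines $\widehat\cV(\xi)$ to within $O(1/(n+1-m))$. For a sufficiently large constant $C_0$, this is at most $\eta$ whenever $m\le n-C_0$. Lemma~\ref{lem:coef}(a) then gives the law of $\bv_{1:m}$ exactly, so errors do not accumulate as $m$ increases.

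(b) Let $m>n'$, suppose that the law of $\bv_{1:m-1}$ is known, and let $\xi$ end at $m$. Then
\[
\E\chi_\xi(\by_{1:n})=\tfrac{n+1-m}{n+1}\widehat\cV(\xi)+\E\big[\chi_\xi(\by_{1:n})\one\{A<m\}\big].
\]
Compute the last term by summing over the polynomially many configurations, with the first $C_0$ symbols of $\bj$ replaced by $0$. This replacement matters only if one of those symbols lands on the support of $\xi$. That requires $B>n'$ and, given the other lengths, one of at most $2MC_0$ values of $A$. The resulting error is $O(n^{-2})$. We obtain $\widehat\cV(\xi)$ to within $\eta/2+O(1/n)$, and Lemma~\ref{lem:coef}(a) carries the induction to $m=n$. \qed

\section{Proof of Lemma~\ref{lem:sign}}\label{app:sign}

If $a$ is not $g$-safe, then $[a+1:a+g]$ contains one of the first $K$ disagreements of some pair of V genes. This gives the count. If $A\ge a$, Fact~1 shows that $\hat\bv_{1:a}$ is at distance less than $K$ from $\bv_{1:a}$ w.o.p., and safety gives (a).

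For (b) and (c), condition on all symbols other than $y_{a+1}$. This fixes $F$ and $\hat\bv$. The conditional mean of $\sigma_a$ is $0$ if $y_{a+1}$ has law $p_{\hat v_{a+1}}$, which by (a) holds w.o.p.\ when $A>a$. It is $1$ if $y_{a+1}$ is uniform. \qed

\section{Proof of Theorem~\ref{thm:lb-long}}\label{app:lb-long}

We work with signed measures on words, multiplied by concatenation, and write $[\bx]$ for a point mass. Let $\bw$ be a word of length $n-3$ with a single $1$ in its middle and zeros elsewhere. Define
\begin{align*}
\cD&=\{x0\bw0,\ x1\bw1,\ 0\bw1x,\ 1\bw0x:\ x\in\cX\},\\
\cD'&=\{x0\bw1,\ x1\bw0,\ 0\bw0x,\ 1\bw1x:\ x\in\cX\}.
\end{align*}
These are distinct sets of size $4q$. With $\phi=([0]-[1])[\bw]([0]-[1])$, their uniform laws differ by $(u\phi-\phi u)/4$.

Trimming away a factor $[0]-[1]$ gives the zero measure. Trimming therefore maps $u\phi$ to $c_n(u\phi+\phi)$ and $\phi u$ to $c_n(\phi u+\phi)$. An insertion has law $U=\frac1{t+1}\sum_{i=0}^tu^i$, and $\|Uu-U\|_1=\|uU-U\|_1=2/(t+1)$. After the insertions, the two laws differ by
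\[
\frac{c_n}4\big((Uu-U)\phi U-U\phi(uU-U)\big).
\]
Since $\|\phi\|_1=4$, their total variation distance is at most $2c_n/(t+1)$. Attaching V and J segments from common gene sets, and mutating, cannot increase it. Distinguishing the two germlines with error at most $\delta$ thus requires $2c_nN/(t+1)\ge1-2\delta$. \qed

\section{Proof of Lemma~\ref{lem:ojc}}\label{app:ojc}

By Hoeffding's inequality, w.o.p.\ a uniform block resembles none of any fixed $n^{O(1)}$ words. Likewise, w.o.p.\ a mutated block resembles its original, even if $C_0$ symbols of the original are changed.

A training trace contains the last $K+M$ symbols of a given D gene with probability $\Omega(1/n)$. Hence, w.o.p., each length-$K$ block among the last $K+M$ symbols of each D gene agrees with some dictionary word in a fraction at least $1/q+\rho(1-1/q)-o(1)$ of its positions. Fix such a dictionary. A fresh mutated copy of the block has expected agreement at least $1/q+\rho^2/2-o(1)$ with that word, and so resembles it w.o.p.

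\emph{The mean.} Fix $a\in\cA$ and a configuration with $\nu+M+K\le|\by|$, and consider the term of $S_\xi$ indexed by $a$. None of the tests reads $y_{a+1}$ or $y_\nu$. If $A>a$, the term has negligible mean by Lemma~\ref{lem:sign}(b). If $\nu$ is inserted, it has mean zero, because $\xi_m\ne0$. If $\nu$ is a J-position, (T3) fails w.o.p.

In the remaining case, $A\le a$ and $\nu$ is a D-position. By \eqref{eq:shift}, this means that $A\le a$ and $\Delta+R_2\le n-m$. The three summands of $\Delta$ are then nonnegative and less than $M$. So positions $a+1,\ldots,a+K+1$ are inserted, and $a+t+1,\ldots,\nu$ are D-positions. The D segment ends in $[\nu:\nu+M-1]$. Suppose also that $E_2\ge M+K$, an independent event of probability $1-o(1)$ that guarantees the length condition. Then the block in (T3) is inserted, and all three tests are passed w.o.p. By Lemma~\ref{lem:sign}(c), the mean of the term, averaged over $\bd$, is $\widehat\cD(\xi[\Delta])$ up to a negligible error.

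There are $\binom{i+2}2$ choices of $(A,E_1,R_1)$ with $A\le a$ and $\Delta=i$, and then $n-m-i+1$ choices of $R_2$. Each resulting quadruple has probability $\mu/|\cA|$. Summing over $a$ proves \eqref{eq:ojc}.

\emph{The size.} With overwhelming probability, every accepted $a$ has the following properties. By (T1), $A\le a+K$. By (T3), no position up to $\nu$ is a J-position. By (T2), some position in $[\nu-K:\nu-1]$ is not inserted, and it must then be a D-position. Now \eqref{eq:shift} gives
\[
(a-A)+(t-E_1)+R_1+R_2\le K+M .
\]
As $a-A\ge-K$, all of $|a-A|$, $t-E_1$, $R_1$ and $R_2$ are $O(K)$. Thus $O(K)$ values of $a$ are accepted, and $P(S_\xi\ne0)=O(K^3/(n^2t))$. \qed

\section{Proof of Theorem~\ref{thm:lb-short}}\label{app:lb-short}

Take $\cV=\cJ=\{0^n\}$ and
\[
\cD=\{0^n,\ 10^{n-2}1\},\qquad\cD'=\{10^{n-1},\ 0^{n-1}1\}.
\]
Let $P$ and $P'$ be the two trace laws. For $\alpha=(a,e_1,e_2,b)\in[0:n]\times[0:t]^2\times[0:n]$, define the concatenated product law
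\[
P_\alpha=p_0^{\,a}\,u^{e_1}\,p_0^{\,n}\,u^{e_2}\,p_0^{\,b}.
\]
The uniform laws on $\cD$ and $\cD'$ differ by $\frac12([0]-[1])[0^{n-2}]([0]-[1])$. Hence only $R_1=R_2=0$ contributes to $P-P'$. Since $p_1/p_0$ is bounded, we have pointwise
\begin{equation}\label{eq:num}
|P-P'|\le O(w_0)\sum_\alpha P_\alpha .
\end{equation}

Let $P^{(1)}_\alpha$ be $P_\alpha$ with $u^{e_1}$ replaced by $p_0^{\,e_1}$. This is the trace law of every configuration with $\bd=0^n$, $E_1=0$, $E_2=e_2$, $B=b$ and $A=a+e_1+R_1+R_2$. There are $m_1=\binom{n-a-e_1+2}2$ such configurations if $a+e_1\le n$, and $m_1=0$ otherwise. Each configuration arises from at most $t+1$ values of $\alpha$. Define $P^{(2)}_\alpha$ and $m_2$ symmetrically. Averaging the three resulting lower bounds on $P$ gives
\begin{equation}\label{eq:den}
P\ge\frac{w_0}{6(t+1)}\sum_\alpha\big(P_\alpha+m_1P_\alpha^{(1)}+m_2P_\alpha^{(2)}\big).
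\end{equation}

Let $L_i=P_\alpha/P_\alpha^{(i)}$. Under $P_\alpha$, the variables $L_1,L_2$ are independent, and $\E L_i^s=\exp(e_i\Lambda(s))\le\exp(t\Lambda(s))$. Apply the Cauchy--Schwarz inequality $(\sum x_\alpha)^2/\sum z_\alpha\le\sum x_\alpha^2/z_\alpha$ to \eqref{eq:num} and \eqref{eq:den}. Since $t=\tO(1)$, this yields
\[
\chi^2(P'\|P)\le\tO(n^{-4})\sum_\alpha\E_{P_\alpha}\frac1{1+m_1/L_1+m_2/L_2}.
\]
For $x,z\ge0$ and $0\le s\le1/2$, we have $1+x+z\ge(1+x)^s(1+z)^s$. The sum is therefore at most
\[
\Big(\sum_{a,e_1}\E(1+m_1/L_1)^{-s}\Big)^2 .
\]
For fixed $e_1$, at most $t$ values of $a$ have $m_1=0$. The others have $m_1\ge i^2/2$, where $i=n-a-e_1+1$. So the sum over $a$ is at most
\[
t+\sqrt2\,e^{t\Lambda(s)}\sum_{i=1}^{n+1}i^{-2s}=\tO\big(n^{1-2s}e^{t\Lambda(s)}\big),
\]
uniformly in $s$. It follows that $\chi^2(P'\|P)=\tO(n^{-2-4s}e^{2t\Lambda(s)})$. By Pinsker's inequality and $D(P'\|P)\le\chi^2(P'\|P)$, a decoder with error at most $\delta$ needs $N\chi^2(P'\|P)\ge2(1-2\delta)^2$. Optimizing over $s$ proves the theorem. \qed

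\section{Proof of Lemma~\ref{lem:screen}}\label{app:screen}

\emph{The list is short.} Fix $\bx\in\cH$ and $\bz$. Let $G$ be the set of $i\in[0:2k]$ for which $\bx_{i+1:i+4k}$ is within distance $K$ of $\bz$. We claim that the words $\bx_{i-\ell+1:i}$, $i\in G$, take $O(K(K+\ell))$ values. Assume $|G|\ge2$, and let $r$ be the least difference between two elements of $G$. If $(2K+1)r>2k$, then $|G|\le2K+2$ and the claim holds. So assume $(2K+1)r\le2k$.

Comparing $\bz$ with two occurrences $r$ apart shows that $z_l\ne z_{l+r}$ for at most $2K$ indices $l\le4k-r$. With $i_0=\min G$, it follows that $x_l\ne x_{l+r}$ for at most $4K$ indices $l\in[i_0+1:i_0+4k-r]$. Discard $i\in G$ if $i<i_0+\ell$, or if $[i-\ell+1:i+2Kr]$ contains one of these indices. Elements of $G$ are at least $r$ apart, so at most $\ell+4K(2K+\ell+1)$ are discarded.

For each remaining $i$, we have $i+(2K+1)r\le4k$, and so $\bx_{i-\ell+1:i+(2K+1)r}$ has period $r$. Any two of the words $\bx_{i+1:i+(2K+1)r}$ are within distance $2K$ and consist of $2K+1$ periods. They are therefore equal, and so are their periodic extensions to the left. This proves the claim, and hence $|\cL|=\tO(1)$.

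\emph{Each likelihood ratio has negative drift.} Let $e^\gamma=p_0(0)/p_0(1)$, so that $\gamma>0$. For every $x\in\cX$,
\[
\E_{Y\sim Q_s}\ln\big(q\,p_x(Y)\big)=\gamma Q_s(x)-\ln\frac{e^\gamma+q-1}q .
\]
Since $Q_s$ is proportional to $p_0^{-s}$, we have $Q_s(x)\le1/(q-1+e^{-\gamma/2})$ for $s\le1/2$. On the other hand, Jensen's inequality and $\int_0^1e^{-\gamma z}dz<(1+e^{-\gamma/2})/2$ give
\begin{align*}
\frac1\gamma\ln\frac{e^\gamma+q-1}q&=\int_0^1\frac{dz}{1+(q-1)e^{-\gamma z}}\\
&>\frac1{q-\frac{q-1}2(1-e^{-\gamma/2})}\\
&\ge\frac1{q-1+e^{-\gamma/2}} .
\end{align*}
The last step is the only place where we need $q\ge3$. The expectation above is thus at most a negative constant, uniformly in $x$ and $s$. Because $\ln(q\,p_x)$ is bounded, there is a constant $\lambda>0$ with $\E_{Q_s}(q\,p_x(Y))^\lambda\le1$ for all $x$ and $s$.

\emph{Conclusion.} Suppose that the gap minus $\hat\bv_{a+2:a+t}$ has law $Q_s^{\otimes\ell}$. By Markov's inequality, each product in (S2) exceeds $\Gamma$ with probability at most $\Gamma^{-\lambda}$. Conditioned on $\cT$, which has probability at least $1/t$, this law is uniform on $\cT$. The failure probability in the lemma is therefore at most $t^3|\cL|\Gamma^{-\lambda}$. This is at most $1/K$ when $\Gamma$ is a sufficiently large fixed power of $K$. \qed

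\section{Proof of Lemma~\ref{lem:mean}}\label{app:mean}

Fix $a\in\cA$, $b\in\cB$ and a configuration with $|\by|=a+b+n+2t$. This configuration is long, and
\begin{equation}\label{eq:len}
(a-A)+(b-B)+(t-E_1)+(t-E_2)+R_1+R_2=0 .
\end{equation}
Whether $a$ is marked depends only on $\by_{1:a}$ and $\by_{a+2:a+t+4k}$, and symmetrically for $b$. These two sets of positions are disjoint, since $8k\le n$. In particular, in the term of $S_\xi$ indexed by $(a,b)$, only $\sigma_a$ depends on $y_{a+1}$. By Lemma~\ref{lem:sign}(b) and its mirror image, the term has negligible mean if $A>a$ or $B>b$.

Otherwise, \eqref{eq:len} forces $A=a$, $B=b$, $E_1=E_2=t$ and $R_1=R_2=0$. These lengths have probability $w_0$. By Lemma~\ref{lem:sign}(c), both signed weights may then be replaced by $1$.

By Lemma~\ref{lem:sign}(a), each $a'\in\cA$ with $a'\le a-t$ is a hit with probability $\pi/\theta$, up to a negligible error. As $\theta\ge k^2$, there is no such hit with probability $1-O(1/k)$. If $s>0$, the collection in (S1) contains $\bv_{1:a}$ whatever the guesses are. By Fact~1, its nearest member and $\hat\bv_{1:a}$ are both within distance $K$ of $\bv_{1:a}$ w.o.p., and then (S1) is passed. The same statements hold for $b$.

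These events, the two lists and $\chi_\xi(\by_{a+t+1:a+t+n})$ are determined by the symbols outside the insertions. Given those symbols, the two gaps are independent and uniform. Each is a hit with probability exactly $\pi$. If $s>0$, it then passes (S2) with probability $1-o(1)$ by Lemma~\ref{lem:screen}. Averaged over the genes, the conditional mean of the term is thus $\pi^2(\widehat\cD(\xi)+o(1))$. Summing over $(a,b)$ proves the lemma, since $\mu\ge n^{-O(1)}$ absorbs the negligible errors. \qed

\section{Proof of Lemma~\ref{lem:rare}}\label{app:rare}

Suppose first that $s>0$. In a long configuration the D segment ends after position $a+t+4k$, for every $a\in\cA$. The gap therefore consists of V-positions, then inserted positions, then D-positions, where any of the three parts may be empty. The list $\cL$ always contains $\bv_{a+2:a+t}$. Call $\cL$ \emph{complete} if the gap has no D-positions, or if $\cL$ contains $\bd_{\Delta-\ell+1:\Delta}$, which by \eqref{eq:shift} gives the original symbols at those positions.

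If $\cL$ is complete, then on gaps that pass (S2), the law of the gap has density at most $\Gamma^2$ with respect to $u^{\otimes\ell}$. Both $\cL$ and $\hat\bv$ are determined by the symbols outside the gap. Conditioning on these symbols gives, for every long configuration,
\begin{equation}\label{eq:complete}
P(a\text{ is marked and }\cL\text{ is complete})\le\Gamma^2\pi .
\end{equation}

\emph{The first batch.} Let $\cH$ be the true set of length-$6k$ prefixes of the D genes, and fix a long configuration. If the gap contains a D-position, then $1\le\Delta\le2k$, and $\by_{a+t+1:a+t+4k}$ is a mutated copy of $\bd_{\Delta+1:\Delta+4k}$. By Fact~1, $\cL$ is complete w.o.p.

Fix a V gene $\bv'$. Call a position $i\le n'$ a \emph{discrepancy} if it is inserted or if its symbol before mutation differs from $v'_i$. We bound the probability that $a$ is marked with $\hat\bv=\bv'$ in three cases.
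\begin{itemize}
\item If the gap has no discrepancy, the probability is at most $p_0^{\otimes\ell}(\cT)=\pi/\theta$.
\item If $[1:a]$ has at least $3K+t$ discrepancies, the probability is negligible. Indeed, the first $a$ symbols before mutation form a member of the collection in (S1), at distance at least $3K$ from $\bv'_{1:a}$. By Fact~1, the nearest member is at distance more than $2K$ from $\bv'_{1:a}$ w.o.p.
\item Otherwise, the gap contains one of the first $3K+t+1$ discrepancies. This happens for at most $t(3K+t+1)$ values of $a$, and \eqref{eq:complete} applies to each.
\end{itemize}
Summing over $a$ and $\bv'$, and using $|\cA|\le k\le\theta$, gives
\begin{equation}\label{eq:marks}
P(\text{some }a\in\cA\text{ is marked}\mid\text{long})=\tO(\pi).
\end{equation}

There are $e^{O(k)}$ choices of $\cH$. By Fact~3, the one selected from $O(k/\pi)$ long traces also satisfies \eqref{eq:marks} w.o.p. Collecting these takes $O(n^4/(k^3\pi))=O(1/\mu)$ traces. The same holds for $\cB$. Fix the selected sets. Adding $\cH_0$ can only remove marks, so \eqref{eq:marks} remains valid for every $\cH_0$.

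\emph{The second batch.} Let $\cH_0$ be the true set of length-$t$ prefixes of the D genes, and symmetrically on the other side. We count marked pairs $(a,b)$ of three kinds. Recall that, given the configuration, the marks of $a$ and $b$ are independent and $a$ determines $b$.

If $A\ge a+t$, then by Lemma~\ref{lem:sign}(a), $a$ is a hit with probability at most $2\pi/k^2$. A trace has at most $t$ marks in $\cB$. By \eqref{eq:marks} for $\cB$, the expected number of such marked pairs is at most
\[
\frac{2\pi}{k^2}\cdot t\cdot\tO(\pi)\cdot O\Big(\frac{k^4}{n^4}\Big)=\tO(\mu).
\]
Pairs with $B\ge b+t$ are symmetric.

Finally, let $A<a+t$ and $B<b+t$. Then \eqref{eq:len} gives $|a-A|<t$, $R_1+R_2<2t$ and $\Delta\le B-b<t$. The last inequality shows that $\cL$ is complete, owing to $\cH_0$, and the same holds on the other side. By \eqref{eq:complete}, the pair is marked with probability at most $\Gamma^4\pi^2$. Long configurations with $R_1+R_2<2t$ have total probability $O(k^2t^2/n^4)$, and each admits at most $2t$ such pairs. These pairs also contribute $\tO(\mu)$.

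There are $e^{O(t)}$ choices for the two sets $\cH_0$. By Fact~3, those selected from $\tO(1/\mu)$ traces give, w.o.p., a marked pair with probability $\tO(\mu)$.

If $s=0$, then $\pi\ge1/t=\tOm(1)$. So \eqref{eq:marks} holds trivially, as does the bound $\tO(\pi^2)$ for pairs of the third kind. The same count then applies without any guesses. \qed

\end{document}
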